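# A NOTE ON LOWER BOUNDS FOR THE STEP SIZES IN THE TAKAHASHI–TAKAHASHI–TOYODA ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iteration of Takahashi, Takahashi and Toyoda finds a common solution of a monotone inclusion and a fixed point problem. Keeping the usual assumptions on the other parameters, we determine exactly which sequences $(a_n)$ can replace the constant lower bound on its step sizes. In finite dimension at least two, the sums of $a_n^2$ must diverge over all sequences of remote intervals whose total anchoring weight stays away from zero. In infinite dimension we assume that the anchoring weights $\alpha_n$ are locally comparable, and the sums must then also diverge over suitable unions of $o(\alpha_n^{-1/2})$ intervals. For $\alpha_n=1/(n+2)$, a positive lower bound imposed only at the indices $\lfloor j^\gamma\rfloor$ suffices in finite dimension for every $\gamma\ge1$, and in infinite dimension if and only if $\gamma\le2$.

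2020 *Mathematics Subject Classification.* 47J25, 47H05, 47H09.

*Key words and phrases.* Maximal monotone mapping, nonexpansive mapping, Halpern iteration, vanishing step size, strong convergence.

## 1. Introduction

Many problems of nonlinear analysis ask for a zero of a sum of monotone mappings that also satisfies a fixed point constraint. Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $A:C\to H$ be $\kappa$-inverse strongly monotone, $B:H\rightrightarrows H$ maximal monotone with $\mathcal D(B)\subseteq C$, and $S:C\to C$ nonexpansive. We seek a point of
$$\Omega=\mathrm{Fix}(S)\cap(A+B)^{-1}(0),\tag{1.1}$$
which is always assumed nonempty. For this purpose Takahashi, Takahashi and Toyoda [6] introduced the iteration
$$x_{n+1}=\beta_nx_n+(1-\beta_n)S[\alpha_nu+(1-\alpha_n)J_{r_n}(x_n-r_nAx_n)],\tag{1.2}$$
where $u,x_0\in C$ and $J_r$ is the resolvent of $B$. Our standing assumptions are

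(i) $\alpha_n\in(0,1)$, $\lim_n\alpha_n=0$, $\sum_n\alpha_n=\infty$;

(ii) $0<c\le\beta_n\le d<1$;

(iii) $0<r_n\le b<2\kappa$.

Strong convergence was proved in [6] under two more conditions: $r_n\ge a>0$ and $|r_{n+1}-r_n|\to0$. Wang [8] removed the second one, so the steps may jump freely in $[a,b]$. This raises the question of how often, and by how much, they need to stay away from zero.

Fix $(\alpha_n)$, $(\beta_n)$ and $b$. We call a sequence $(a_n)\subset[0,b]$ *admissible in $H$* if (1.2) converges strongly to the projection $P_\Omega u$ for all data in $H$ as above and all steps satisfying (iii) and $r_n\ge a_n$. Wang's theorem says that positive constants are admissible.

The closest earlier work we know is that of Sulaver [5], on a related viscosity scheme with an equilibrium resolvent and a strongly quasi-nonexpansive mapping. That scheme converges if $\alpha_n/r_n^2\to0$, and more generally if
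$$\sum_{\{n:\ \alpha_n\ge\varepsilon r_n^2\}}\alpha_n<\infty\quad\text{for every }\varepsilon>0.\tag{1.3}$$
A planar example in [5] shows that the exponent $2$ is sharp. Condition (1.3) constrains all steps outside a set of finite anchoring weight.

In this note we characterize the admissible sequences. The answer depends on the dimension. If $2\le\dim H<\infty$, admissibility is equivalent to

**(F)** $\sum_{n\in I_k}a_n^2\to\infty$ for every sequence of finite integer intervals $I_k$ with $\min I_k\to\infty$ and $\inf_k\sum_{n\in I_k}\alpha_n>0$.

Our main result concerns infinite dimension. Put $W_N=\{n: N\le n<N+1/\alpha_N\}$, and assume that the weights are locally comparable:

**(R)** there is $\Lambda\ge1$ such that $\alpha_N/\Lambda\le\alpha_n\le\Lambda\alpha_N$ for all $N$ and all $n\in W_N$.

This holds whenever $\alpha_n\asymp n^{-\theta}$ with $0<\theta\le1$. Let $\nu(E)$ be the number of maximal intervals in a finite set $E$ of integers. Under (R), admissibility in an infinite-dimensional space is equivalent to

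**(H)** $\sum_{n\in E_k}a_n^2\to\infty$ whenever $N_k\to\infty$, $E_k\subseteq W_{N_k}$, $\inf_k\alpha_{N_k}|E_k|>0$ and $\sqrt{\alpha_{N_k}}\,\nu(E_k)\to0$.

For example, let $\alpha_n=1/(n+2)$. Then it is enough to require $r_n\ge a$ when $n$ is a perfect square, the other steps being arbitrary in $(0,b]$. Requiring it at the cubes is enough in every finite-dimensional space, but not in $\ell^2$.

Estimating the motion over long blocks by the Cauchy–Schwarz inequality is familiar from the quasi-cyclic methods of Tseng and Bertsekas [7]. At the critical block length $\alpha_n^{-1/2}$, however, this estimate does not make the motion small. We therefore pass to weak limit curves, show that their norm is nondecreasing, and use Krylov–Bogolyubov averaging to show that it is almost surely constant. The counterexample uses slow rotations into new orthogonal directions, a device known from examples on products of projections such as [3].

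## 2. Preliminary and notation

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $\mathrm{Id}$ for the identity, and $t^+=\max(t,0)$. The hypothesis on $A$ means that $\langle Ax-Ay,x-y\rangle\ge\kappa\|Ax-Ay\|^2$ on $C$. For $0<r<2\kappa$ the mapping $T_r=J_r(\mathrm{Id}-rA)$ is nonexpansive and $\mathrm{Fix}(T_r)=(A+B)^{-1}(0)$; see [8]. The sets $\mathrm{Fix}(S)$ and $\Omega$ are closed and convex.

**Lemma 2.1** (Demiclosedness principle [2]). *If $T:C\to H$ is nonexpansive, $x_k\in C$, $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$, then $Tx=x$.*

**Lemma 2.2.** (a) *If $v\in Ax+Bz$ and $v'\in Ax'+Bz'$, then*
$$\langle v-v',z-z'\rangle\ge-\frac1{4\kappa}\|(x-z)-(x'-z')\|^2.$$

(b) *If $v_k\in Ax_k+Bz_k$, $v_k\to0$, $x_k-z_k\to0$ and $x_k\rightharpoonup p$, then $0\in(A+B)p$.*

*Proof.* The left side in (a) is at least
$$\langle Ax-Ax',z-z'\rangle\ge\kappa\|Ax-Ax'\|^2-\langle Ax-Ax',(x-z)-(x'-z')\rangle,$$
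and we complete the square. In (b) we have $z_k=J_b(z_k-bAx_k+bv_k)$. Hence $\|z_k-T_bx_k\|\le\|z_k-x_k\|+b\|v_k\|\to0$, and Lemma 2.1 applies. □

**Lemma 2.3** (Xu [9]). *Let $s_n\ge0$ and $s_{n+1}\le(1-\gamma_n)s_n+\gamma_nb_n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $\limsup b_n\le0$. Then $s_n\to0$.*

**Lemma 2.4** (Poincaré–Miranda [4]). *Let $g_1,g_2$ be continuous real functions on $[-s,s]^2$. Suppose that $g_j\le0$ where the $j$th coordinate is $-s$, and $g_j\ge0$ where it is $s$. Then $g_1$ and $g_2$ have a common zero.*

**Lemma 2.5** (see [1]). *Every sequence of Borel probability measures on a compact metric space has a weakly convergent subsequence. If $\mathbb P_k\to\mathbb P$ weakly, then $\int g\,d\mathbb P\le\liminf_k\int g\,d\mathbb P_k$ for every lower semicontinuous $g$ with values in $[0,\infty]$, in particular for indicators of open sets.*

## 3. Strong convergence

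After a translation we may assume that $P_\Omega u=0$. Thus $0\in\Omega$ and $\langle u,p\rangle\le0$ for $p\in\Omega$. Put
$$\lambda_n=1-\beta_n,\qquad z_n=T_{r_n}x_n,\qquad y_n=\alpha_nu+(1-\alpha_n)z_n,$$
$$v_n=\frac{x_n-z_n}{r_n}\in Ax_n+Bz_n,\qquad m_n=y_n-Sy_n.$$
By induction, $x_n,z_n,y_n$ have norm at most $R=\max(\|u\|,\|x_0\|)$. The iteration reads
$$x_{n+1}-x_n=-\lambda_n(r_nv_n+m_n)+\lambda_n\alpha_n(u-z_n).\tag{3.1}$$
Define
$$\varphi_n=\langle v_n,z_n\rangle+\frac{\|x_n-z_n\|^2}{2\kappa},\qquad q_n=r_n^2\|v_n\|^2+r_n\varphi_n+\langle m_n,y_n\rangle+\alpha_n.$$
Lemma 2.2(a) and the monotonicity of $\mathrm{Id}-S$ give, for all $n,i$, all $p\in\Omega$ and all $f\in\mathrm{Fix}(S)$,
$$\langle v_n,z_i\rangle+\langle v_i,z_n\rangle\le\varphi_n+\varphi_i,\qquad \langle v_n,p\rangle\le\varphi_n,\qquad\langle m_n,f\rangle\le\langle m_n,y_n\rangle.\tag{3.2}$$
Taking $p=f=0$ shows that all four terms of $q_n$ are nonnegative. Since $\varphi_i\le3R\|v_i\|$, we also have
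$$\langle v_n,z_i\rangle\le\varphi_n+4R\|v_i\|.\tag{3.3}$$
Below, $M$ denotes constants independent of all indices.

**Lemma 3.1.** *For every $n$ and every finite interval $I$,*
$$\|x_{n+1}\|^2\le(1-\lambda_n\alpha_n)\|x_n\|^2+2\lambda_n\alpha_n\langle u,x_n\rangle+M\alpha_n^2,\tag{3.4}$$
$$\sum_{n\in I}q_n\le M\Big(1+\sum_{n\in I}\alpha_n\Big),\tag{3.5}$$
$$\|x_n-z_n\|^2+\|x_n-Sx_n\|^2+\|x_{n+1}-x_n\|^2\le Mq_n.\tag{3.6}$$

*Proof.* We refine the basic estimate of [8]. Set
$$\Delta_n=(\|x_n\|^2-\|z_n\|^2)+(\|y_n\|^2-\|Sy_n\|^2)+\|Sy_n-x_n\|^2.$$
By Lemma 2.2(a) with $x'=z'=v'=0$,
$$\|x_n\|^2-\|z_n\|^2=\|x_n-z_n\|^2+2r_n\langle v_n,z_n\rangle\ge\Big(1-\frac b{2\kappa}\Big)\|x_n-z_n\|^2.$$
Hence $r_n^2\|v_n\|^2+r_n\varphi_n\le M\Delta_n$ and $\|y_n-x_n\|^2+\|m_n\|^2\le M(\Delta_n+\alpha_n^2)$. Moreover,
$$2\langle m_n,y_n\rangle=\|y_n\|^2-\|Sy_n\|^2+\|m_n\|^2.$$
It follows that $q_n\le M(\Delta_n+\alpha_n)$ and $\|m_n\|^2\le2q_n$. The latter inequality, (3.1) and $\|x_n-Sx_n\|\le2\|x_n-y_n\|+\|m_n\|$ give (3.6).

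Next we combine
$$\|x_{n+1}\|^2=\beta_n\|x_n\|^2+\lambda_n\|Sy_n\|^2-\beta_n\lambda_n\|Sy_n-x_n\|^2$$
with $\|y_n\|^2\le(1-\alpha_n)\|z_n\|^2+2\alpha_n\langle u,y_n\rangle$. For some $\sigma>0$ independent of $n$ this yields
$$\|x_{n+1}\|^2\le(1-\lambda_n\alpha_n)\|x_n\|^2+2\lambda_n\alpha_n\langle u,y_n\rangle-2\sigma\Delta_n.$$
By Young's inequality, replacing $\langle u,y_n\rangle$ by $\langle u,x_n\rangle$ costs at most $\sigma\Delta_n+M\alpha_n^2$. Dropping the remaining term $-\sigma\Delta_n$ gives (3.4). Keeping it and summing over $I$ gives (3.5). □

**Theorem 3.2.** *Assume* (i)–(iii). *If $\dim H<\infty$ and* (F) *holds with $r_n$ in place of $a_n$, then $x_n\to P_\Omega u$.*

*Proof.* Fix $\varepsilon>0$. For large $n$, let $I_n$ be the shortest interval ending at $n-1$ with $\sum_{I_n}\alpha_i\ge\varepsilon$. Then $\min I_n\to\infty$, and eventually $\sum_{I_n}\alpha_i\le2\varepsilon$. By (3.5) and (F) there are $i_n\in I_n$ with $q_{i_n}/r_{i_n}^2\to0$. Thus $v_{i_n}\to0$ and $q_{i_n}\to0$. Compactness, (3.6) and Lemma 2.2(b) imply $\mathrm{dist}(x_{i_n},\Omega)\to0$.

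The point $p=P_\Omega x_{i_n}$ has norm at most $R$, so $\|x_{i+1}-p\|\le\|x_i-p\|+2R\alpha_i$ for all $i$. Therefore $\limsup_n\mathrm{dist}(x_n,\Omega)\le4R\varepsilon$. As $\varepsilon$ is arbitrary, $\limsup_n\langle u,x_n\rangle\le0$. Now apply Lemma 2.3 to (3.4). □

We turn to an arbitrary Hilbert space. Let $D$ be the closed ball of radius $R$ in the closed linear span of $(x_n)$. In its weak topology, $D$ is compact and metrizable.

Take positive integers $n_k,\ell_k$ with $\ell_k\to\infty$ and $n_k/\ell_k\to\infty$. Put $n_k(t)=n_k+\lfloor t\ell_k\rfloor$ and $I_k(s,t)=\{n:n_k(s)\le n<n_k(t)\}$, and suppose that
$$\limsup_k\ \ell_k\sum_{n\in I_k(-T,T)}q_n<\infty\quad\text{for every }T>0.\tag{3.7}$$
By (3.6) and the Cauchy–Schwarz inequality,
$$\|x_{n_k(t)}-x_{n_k(s)}\|^2\le M\big((t-s)\ell_k+1\big)\sum_{n\in I_k(s,t)}q_n.$$
A diagonal argument therefore gives a subsequence and a map $X:\mathbb R\to D$ such that, for every $g\in H$, $\langle x_{n_k(t)},g\rangle\to\langle X(t),g\rangle$ locally uniformly in $t$. We call $X$ a *limit curve*.

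By (3.6), the same convergence holds for $z_{n_k(t)}$, and Lemma 2.1 gives $X(t)\in\mathrm{Fix}(S)$. Weak lower semicontinuity of the norm gives
$$\sum_i\|X(t_i)-X(s_i)\|^2\le M_T\max_i(t_i-s_i)\tag{3.8}$$
for finitely many nonoverlapping intervals $[s_i,t_i]\subseteq[-T,T]$. In particular, $X$ is norm continuous.

For $s<t$, with all sums taken over $I_k(s,t)$, put
$$\sigma_k=\sum\lambda_nr_n,\quad V_k=\sum\lambda_nr_nv_n,\quad Z_k=\sum\lambda_nr_nz_n,\quad\varepsilon_k=\sum q_n.$$
By (3.7), $\varepsilon_k\to0$, and $\|V_k\|\le\sum\sqrt{q_n}$ is bounded. Let $V$ be any weak cluster point of $(V_k)$. Summing (3.1) and using the last inequality in (3.2), we get
$$\langle X(t)-X(s),f\rangle\ge-\langle V,f\rangle\qquad(f\in\mathrm{Fix}(S)).\tag{3.9}$$
Let primes refer to a second interval $[s',t']$. Multiplying the first inequality in (3.2) by $\lambda_nr_n\lambda_ir_i$ and summing over $n\in I_k(s,t)$ and $i\in I_l(s',t')$ gives
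$$\langle V_k,Z'_l\rangle+\langle V'_l,Z_k\rangle\le\sigma'_l\varepsilon_k+\sigma_k\varepsilon'_l.\tag{3.10}$$
The indices $k$ and $l$ are independent here, which allows us to take weak limits one at a time.

**Lemma 3.3.** *For every limit curve, $t\mapsto\|X(t)\|$ is nondecreasing.*

*Proof.* Fix $s<t$. Along a subsequence, $V_k\rightharpoonup V$ and $f_k:=Z_k/\sigma_k\rightharpoonup f$. By the locally uniform convergence above, $f$ lies in the closed convex hull of $X([s,t])$, hence in $\mathrm{Fix}(S)$. Inequality (3.10) with $[s',t']=[s,t]$ implies
$$\min\{\langle V_k,f_l\rangle-\varepsilon_k,\ \langle V_l,f_k\rangle-\varepsilon_l\}\le0.$$
Letting $l\to\infty$ and then $k\to\infty$, we obtain $\langle V,f\rangle\le0$. By (3.9),
$$\|X(t)\|^2-\|X(s)\|^2\ge\langle X(t)-X(s),X(t)+X(s)-2f\rangle\ge-2\big(\operatorname{diam}X([s,t])\big)^2.$$
Sum this inequality over a partition of a given interval. By (3.8), the sum of the right sides tends to zero with the mesh. □

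**Lemma 3.4.** *Let $X$ be a limit curve of constant norm, and suppose that*
$$\inf_{T>0}\ \limsup_k\ \min_{n\in I_k(-T,0)}\|v_n\|=0.\tag{3.11}$$
*Then $X(0)\in\Omega$.*

*Proof.* Since the norm is constant, (3.9) gives, for $s<t$,
$$\|X(t)-X(s)\|^2=-2\langle X(t)-X(s),X(s)\rangle\le2\langle V,X(s)\rangle.\tag{3.12}$$
If $X(s)\in\Omega$, the right side is nonpositive by (3.2), so $X(t)=X(s)$.

Suppose that $X(0)\notin\Omega$. Then $X(s)\notin\Omega$ for all $s\le0$, and Lemma 2.2(b) implies
$$\liminf_k\ \min_{n\in I_k(-T,0)}\|v_n\|>0\quad\text{for every }T>0.\tag{3.13}$$
With (3.7) this gives $\sum_{I_k(-T,0)}r_n^2=O(1/\ell_k)$. Hence the functions $\tau_k(t)=-\sum_{I_k(t,0)}\lambda_nr_n$ satisfy
$$|\tau_k(t)-\tau_k(s)|^2\le M_T(|t-s|+1/\ell_k)\qquad(-T\le s,t\le0).$$
Along a subsequence they converge locally uniformly on $(-\infty,0]$ to a continuous nondecreasing function $\tau$.

For $s<t\le0$ and every fixed $i$, (3.3) now gives
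$$\langle V,z_i\rangle\le4R\,(\tau(t)-\tau(s))\,\|v_i\|.\tag{3.14}$$
Since $X(s)$ is a weak limit of points $z_i$, (3.12) shows that $X(t)=X(s)$ whenever $\tau(t)=\tau(s)$.

By (3.11), for each $\rho>0$ there are $s_\rho\le0$ and, along a subsequence, indices $i_k<n_k$ with $\|v_{i_k}\|\le\rho$ and $(i_k-n_k)/\ell_k\to s_\rho$. Both $x_{i_k}$ and $z_{i_k}$ converge weakly to $X(s_\rho)$. So (3.12) and (3.14) yield
$$\|X(t)-X(s_\rho)\|^2\le8R\rho\,(\tau(t)-\tau(s_\rho))\qquad(s_\rho\le t\le0).\tag{3.15}$$
By (3.13), $s_\rho\to-\infty$ as $\rho\to0$. We claim that $X$ is constant on $(-\infty,0]$.

CASE 1. *$\tau$ is bounded.* The claim follows by letting $\rho\to0$ in (3.15).

CASE 2. *$\tau$ is unbounded.* Then $X=Y\circ\tau$ on $(-\infty,0]$ for a continuous map $Y:(-\infty,0]\to\mathrm{Fix}(S)$. For $s<t\le0$ we have
$$Z_k\rightharpoonup Z=\int_s^tX\,d\tau=\int_{\tau(s)}^{\tau(t)}Y(\theta)\,d\theta,$$
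which is a nonnegative multiple of a point of $\mathrm{Fix}(S)$. For two intervals in $(-\infty,0]$, iterated limits in (3.10) give $\langle V,Z'\rangle+\langle V',Z\rangle\le0$. Hence, by (3.9),
$$\langle X(t)-X(s),Z'\rangle+\langle X(t')-X(s'),Z\rangle\ge0.$$
Put $Y_\eta(\theta)=\eta^{-1}\int_{\theta-\eta}^\theta Y$ and fix $h>0$. The last inequality shows that $\langle Y_\eta(\theta),Y_\eta(\theta+h)\rangle$ has nonnegative derivative for $\theta<-h$. Let $\eta\to0$. As $\|Y\|$ is constant, $\|Y(\theta+h)-Y(\theta)\|^2$ is nonincreasing in $\theta$. By (3.15), its value at $\theta=\tau(s_\rho)$ is at most $8R\rho h$ for small $\rho$. Since $\tau(s_\rho)\to-\infty$ as $\rho\to0$, it vanishes identically. This proves the claim.

Thus $X(s_\rho)=X(0)$ for every $\rho$. A diagonal choice in the metrizable space $D$ gives indices $j_k$ with $x_{j_k}\rightharpoonup X(0)$ and $v_{j_k}\to0$. Lemma 2.2(b) now yields $X(0)\in\Omega$, a contradiction. □

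**Theorem 3.5.** *Let $H$ be any real Hilbert space. Assume* (i)–(iii) *and* (R). *If* (H) *holds with $r_n$ in place of $a_n$, then $x_n\to P_\Omega u$.*

*Proof.* It suffices to prove that
$$\frac1{|W_N|}\sum_{n\in W_N}\langle u,x_n\rangle^+\to0\qquad(N\to\infty).\tag{3.16}$$
Indeed, (R) gives $1/\Lambda\le\sum_{W_N}\alpha_n\le2\Lambda$. So (3.4) and (3.16) imply
$$\|x_{N+|W_N|}\|^2\le e^{-(1-d)/\Lambda}\|x_N\|^2+o(1),\qquad\max_{n\in W_N}\|x_n\|^2\le\|x_N\|^2+o(1).$$
Applying these estimates to consecutive windows $W_N$ gives $x_n\to0$.

Suppose that the averages in (3.16) stay above a positive constant along $N_k\to\infty$. Put $\ell_k=\lfloor\alpha_{N_k}^{-1/2}\rfloor$. Let $W_k'$ consist of the points of $W_{N_k}$ at distance at least $\ell_k^{3/2}$ from both of its ends. Then $|W_k'|\sim|W_{N_k}|\sim\ell_k^2$.

Consider the compact metrizable space $\mathcal X=(D\times[0,\infty]^2)^{\mathbb Z}$, with coordinates $(\xi_j,Q_j,\rho_j)_{j\in\mathbb Z}$. To $n\in W_k'$ we attach the point $\Xi_{k,n}\in\mathcal X$ given by
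$$\xi_j=x_{n+j\ell_k},\qquad Q_j=\ell_k\sum_iq_i,\qquad\rho_j=\min_i\|v_i\|,$$
where $i$ ranges over $n+j\ell_k\le i<n+(j+1)\ell_k$. Coordinates with $n+j\ell_k<0$ are assigned arbitrarily.

Let $\mathbb P_k$ be the distribution of $\Xi_{k,n}$ for $n$ uniform in $W'_k$. Along a subsequence, $\mathbb P_k$ converges weakly to some $\mathbb P$. The shift in $j$ corresponds to replacing $n$ by $n+\ell_k$, and $\ell_k/|W_k'|\to0$. Hence $\mathbb P$ is shift invariant. We establish two further properties of $\mathbb P$.

First, *almost surely all $Q_j$ are finite*. By (3.5),
$$\int Q_0\,d\mathbb P_k\le\frac{\ell_k^2}{|W_k'|}\sum_{n\in W_{N_k}}q_n\le M,$$
so this follows from Lemma 2.5 and shift invariance.

Second, *almost surely $\inf_{j<0}\rho_j=0$*. Otherwise there are $\rho,\eta>0$ such that each open set
$$O_L=\{\rho_j>\rho\ \text{ for }-L\le j<0\},\qquad L=1,2,\dots,$$
has $\mathbb P(O_L)>\eta$. Choose $k=k(L)\ge L$ with $\mathbb P_k(O_L)>\eta$ and $\ell_k\ge L^2$. Let $E_L\subseteq W_{N_k}$ be the union of the integer intervals $[n-L\ell_k,n)$ over those $n\in W'_k$ for which $\Xi_{k,n}\in O_L$. Then
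$$|E_L|\ge\eta|W_k'|,\qquad\nu(E_L)\le\frac{|W_{N_k}|}{L\ell_k},\qquad\rho^2\sum_{n\in E_L}r_n^2\le\sum_{n\in W_{N_k}}q_n\le M.$$
Thus $\sqrt{\alpha_{N_k}}\,\nu(E_L)=O(1/L)$, and the sets $E_L$ contradict (H).

Now take a point of the support of $\mathbb P$ at which all $Q_j$ are finite. By Lemma 2.5 it is a limit of points $\Xi_{k,n_k}$ with $n_k\in W'_k$. These indices satisfy $n_k/\ell_k\to\infty$ and (3.7). They therefore produce a limit curve with $X(j)=\xi_j$ for all $j\in\mathbb Z$.

By Lemma 3.3, $\|\xi_j\|\le\|\xi_{j+1}\|$ almost surely. The two sides have the same expectation, so they are almost surely equal. Thus, for almost every point, the associated limit curve has constant norm, and it satisfies (3.11) by the second property. Lemma 3.4 gives $\xi_0\in\Omega$ almost surely. Consequently
$$\frac1{|W_k'|}\sum_{n\in W_k'}\langle u,x_n\rangle^+\to\int\langle u,\xi_0\rangle^+\,d\mathbb P=0,$$
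contrary to the choice of $(N_k)$. □

## 4. Necessity of the conditions

Replacing $a_n$ by $\max(a_n,2^{-n}b)$ affects neither (F) nor (H). In constructing counterexamples we may therefore assume $a_n>0$. We take $C=H$ and $A=0$.

**Theorem 4.1.** *Assume* (i) *and* (ii), *and let $2\le\dim H<\infty$. Then $(a_n)\subset[0,b]$ is admissible in $H$ if and only if* (F) *holds.*

*Proof.* Sufficiency follows from Theorem 3.2. For necessity we use the operators of [5, Example 5.2]. On a plane in $H$ put $B(s,t)=(-t,s)$ and $S(s,t)=(s,0)$, and extend both linearly by zero on its orthogonal complement. Then $\Omega=\{0\}$. With $u=x_0=(1,0)$ and $r_n=a_n$ we have $x_n=(s_n,0)$, where $0\le s_n\le1$ and
$$s_{n+1}=\beta_ns_n+\lambda_n\Big(\alpha_n+\frac{(1-\alpha_n)s_n}{1+a_n^2}\Big)\ge s_n+\lambda_n\alpha_n(1-s_n)-a_n^2s_n.$$
Suppose that $s_n\to0$, $\min I_k\to\infty$ and $\sum_{I_k}a_n^2$ is bounded. Summation over $I_k$ then gives $\sum_{I_k}\alpha_n\to0$. Hence admissibility implies (F). □

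In infinite dimension we shall use the steps to steer a trajectory to the anchor and back. Let $p,e,f$ be an orthonormal basis of $\mathbb R^3$, and define skew linear maps $F,G$ by
$$Ff=e,\quad Fe=-f,\quad Fp=0;\qquad Ge=p,\quad Gp=-e,\quad Gf=0.$$

**Lemma 4.2.** *For every $\Lambda\ge1$ there is $\delta\in(0,1)$ with the following property. Suppose that $0<t_n\le\delta$ and $\theta_n^0\ge0$ for $1\le n\le m$, with $|\sum t_n-3\pi/2|\le\delta$ and $\sum\theta_n^0\le\delta$. Then there are $\theta_n\in[\theta_n^0,\theta_n^0+\pi t_n/\delta]$ such that the unit vectors*
$$\xi_1=f,\qquad\xi_{n+1}=\exp(t_nF)\exp(\theta_nG)\xi_n$$
*satisfy $\xi_{m+1}=f$, and $\sum_{n=1}^m\gamma_nt_n\langle\xi_n,p\rangle\ge1/\Lambda$ for all $\gamma_n\in[1/\Lambda,\Lambda]$.*

*Proof.* All implied constants in this proof are absolute. For $j=1,2$, let $K_j$ be the set of $n$ with $j\pi/2\le\sum_{i<n}t_i<j\pi/2+2\delta$. For small $\delta$ we have $\delta\le\sum_{K_j}t_n\le3\delta$. Given $s_1,s_2\in[-\pi/4,\pi/4]$, put
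$$\theta_n=\theta_n^0+\Big(\frac\pi2+s_j\Big)\frac{t_n}{\sum_{i\in K_j}t_i}\quad(n\in K_j),\qquad\theta_n=\theta_n^0\quad\text{otherwise}.$$
Changing one angle in a product of rotations changes the product, in norm, by at most the change of that angle. So, up to an error $O(\delta)$, we may omit all $\theta_n^0$ and the $F$-rotations with $n\in K_1\cup K_2$. What remains is three $F$-rotations through $\pi/2+O(\delta)$, separated by $G$-rotations through $\pi/2+s_1$ and $\pi/2+s_2$. This gives
$$\xi_{m+1}=(\sin s_1)\,e-(\cos s_1\sin s_2)\,p+(\cos s_1\cos s_2)\,f+O(\delta).$$
For small $\delta$, Lemma 2.4 provides $s_1,s_2$ for which the $e$- and $p$-components vanish. The $f$-component is positive, so $\xi_{m+1}=f$. Moreover $s_1,s_2=O(\delta)$.

The same comparison applied to partial products shows that $\langle\xi_n,p\rangle\ge-O(\delta)$ for all $n$, and that $\langle\xi_n,p\rangle=1-O(\delta)$ between $K_1$ and $K_2$. The weighted sum is therefore at least $\pi/(2\Lambda)-O(\Lambda\delta)$, which exceeds $1/\Lambda$ for small $\delta$. □

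**Theorem 4.3.** *Assume* (i), (ii) *and* (R), *and let $\dim H=\infty$. Then $(a_n)\subset[0,b]$ is admissible in $H$ if and only if* (H) *holds. If* (H) *fails, there is a counterexample with $A=0$, $\Omega=\{0\}$ and $B$ a skew linear operator of rank two.*

*Proof.* Sufficiency follows from Theorem 3.5. Suppose that (H) fails.

STEP 1. *Intervals on which $a_n$ is small.* There are $\eta,K>0$ and sets $E\subseteq W_N$, along a sequence $N\to\infty$, such that with $h=\sqrt{\alpha_N}$,
$$|E|\ge\eta h^{-2},\qquad\nu(E)=o(h^{-1}),\qquad\sum_{n\in E}a_n^2\le K.$$
Put $\Gamma=2\sqrt{K/\eta}$. Given $L>0$, cut the maximal intervals of $E$ into intervals of $\ell=\lceil L/h\rceil$ elements. The remainders contain at most $\nu(E)\ell=o(h^{-2})$ elements. Call one of the resulting intervals $I$ *light* if
$$\sum_{n\in I}a_n^2\le\Gamma^2h^2\ell.\tag{4.1}$$
The other intervals contain at most $\eta h^{-2}/4$ elements in total. So, for every $L$, there are arbitrarily large $N$ for which $W_N$ contains at least $\eta/(2h^2\ell)$ disjoint light intervals.

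STEP 2. *The step sizes.* Take $\delta$ from Lemma 4.2, and put $\mu=6\Gamma/((1-d)\delta)$ and $h_0=1$. For $k=1,2,\dots$ we set $\epsilon_k=2^{-k}h_{k-1}^3$ and then choose a large $N_k$ from Step 1 with $L=5/((1-d)\mu\epsilon_k)$. Write
$$h_k=\sqrt{\alpha_{N_k}},\qquad\omega_k=\mu\epsilon_kh_k,\qquad\ell_k=\Big\lceil\frac5{(1-d)\omega_k}\Big\rceil.$$
We require that $W_{N_k}$ lie beyond the earlier windows and that
$$h_k\le\min(h_{k-1},\epsilon_k/k),\qquad\omega_k\le\delta,\qquad\mu h_k\le h_{k-1}^3.$$
In particular $\ell_k\le6/((1-d)\omega_k)$. From now on, implied constants are independent of $k$ and $N_k$.

On a light interval put $t_n=\lambda_n\omega_k$ and $\theta_n^0=\lambda_n\epsilon_ka_n$. Then $\sum t_n\ge5>3\pi/2$, and (4.1) gives $\sum\theta_n^0\le\epsilon_k\Gamma h_k\ell_k\le\delta$. Call the shortest initial segment with $\sum t_n\ge3\pi/2$ a *steering interval*. Apply Lemma 4.2 to it and define $r_n=\theta_n/(\lambda_n\epsilon_k)$ there. On each steering interval,
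$$a_n\le r_n\le a_n+\pi\mu h_k/\delta,\qquad\sum r_n^2=O(h_k^2\ell_k)=O(h_k/\epsilon_k).\tag{4.2}$$
As $\epsilon_k$ was fixed before $N_k$, we can take $N_k$ so large that all these steps satisfy $r_n\le\min(b,h_{k-1}^3)$. At all indices outside the steering intervals put $r_n=b$. Then $a_n\le r_n\le b$ for every $n$.

STEP 3. *The operators.* Choose an orthonormal family $p,e_1,f_1,e_2,f_2,\dots$ in $H$. Let $F_k,G_k$ be the copies of $F,G$ on $H_k=\mathrm{span}\{p,e_k,f_k\}$. Let $\Pi_k$ be the orthogonal projection onto $\mathrm{span}\{e_k,f_k\}$, and let $D_k$ be the closed disc of radius $h_k^3$ about $0$ in this plane. Put $w=\sum_k\epsilon_ke_k$ and
$$Bx=\langle x,p\rangle w-\langle x,w\rangle p,\qquad Sx=\langle x,p\rangle p+\sum_k\exp(\omega_kF_k)(\mathrm{Id}-P_{D_k})\Pi_kx.$$
The operator $B$ is skew with $\|B\|\le1$, hence maximal monotone. On its plane, $\mathrm{Id}-P_{D_k}$ is nonexpansive, fixes $0$ and strictly shortens nonzero vectors. Thus $S$ is nonexpansive and $\mathrm{Fix}(S)=\mathbb Rp$. Since $Bp=w\ne0$, we have $\Omega=\{0\}$. We take $u=x_0=p$.

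For $y\in H_k$ and $|t|\le h_{k-1}^3$,
$$\|S(y+tw)-\exp(\omega_kF_k)(y+t\epsilon_ke_k)\|\le2h_k^3.\tag{4.3}$$
Indeed, the components of $y+tw$ in the planes $j<k$ lie in $D_j$ and are sent to zero. The error in the $k$th plane is at most $h_k^3$. The later planes contribute at most $\sum_{j>k}\epsilon_j\le h_k^3$.

STEP 4. *An approximate trajectory without the anchor.* Put $U_n=\beta_n\mathrm{Id}+\lambda_nSJ_{r_n}$ and let $0<\rho\le1$. The implied constants in this step do not depend on $\rho$. We fix $k$ and omit it from $h_k,\epsilon_k,\omega_k,\ell_k,e_k,f_k,F_k,G_k$.

Let $n$ lie in a steering interval of $W_{N_k}$, and let $\xi\in H_k$ be a unit vector. Then
$$J_{r_n}\xi=\xi-r_nB\xi+O(r_n^2)=\xi+r_n\epsilon\langle\xi,e\rangle p-r_n\langle\xi,p\rangle w+O(r_n^2).$$
By (4.3), $SJ_{r_n}(\rho\xi)=\rho\exp(\omega F)(\xi+r_n\epsilon G\xi)+O(\rho r_n^2+h^3)$. Expanding to first order gives
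$$U_n(\rho\xi)=\rho\exp(t_nF)\exp(\theta_nG)\xi+O\big(\rho(r_n^2+h^2)+h^3\big).\tag{4.4}$$

For the other indices in $W_{N_k}$, where $r_n=b$, put
$$g=f+\frac{\mu h}b\,p+\zeta e,\qquad\zeta=\frac{\mu h\|w\|^2}{\epsilon}.$$
The vector $z=g-\mu hw$ is orthogonal to $w$ and satisfies $z+bBz=g$. Thus $J_bg=z$. Since $\omega\zeta\le\mu^2h^2$,
$$\exp(\omega F)(g-\omega e)=g-\omega\zeta f+O(\omega^2)=g+O(h^2).$$
Put $\hat g=g/\|g\|$, noting that $\|g\|\ge1$. Then (4.3) gives
$$U_n(\rho\hat g)=\rho\hat g+O(\rho h^2+h^3).\tag{4.5}$$
Also $\langle\hat g,p\rangle>0$ and $\|\hat g-f\|=O(h/\epsilon)=O(h^2\ell)$.

For $N_k\le n\le N_k+|W_{N_k}|$, let $\xi_n$ be the vector supplied by Lemma 4.2 if $n$ lies in a steering interval of $W_{N_k}$, and let $\xi_n=\hat g$ otherwise. There are $O(h^{-2}/\ell)$ steering intervals, and each causes at most two switches between $f$ and $\hat g$. Hence (4.2), (4.4) and (4.5) give
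$$\sum_{n\in W_{N_k}}\|U_n(\rho\xi_n)-\rho\xi_{n+1}\|\le M(\rho+h_k),\tag{4.6}$$
with $M$ independent of $k$ and $\rho$. Moreover, $\max_{n\in W_{N_k}}\|\xi_{n+1}-\xi_n\|\to0$ as $k\to\infty$. Finally, Lemma 4.2 with $\gamma_n=\alpha_n/h^2$ gives
$$\sum_{n\in W_{N_k}}\lambda_n\alpha_n\langle\xi_n,p\rangle\ge\frac{\eta}{2h^2\ell}\cdot\frac{h^2}{\omega\Lambda}\ge\frac{\eta(1-d)}{12\Lambda}.\tag{4.7}$$

STEP 5. *Failure of convergence.* Suppose that $x_n\to0$, and fix $\rho\in(0,1]$. Since $S(y+tp)=Sy+tp$ for all $y\in H$ and $t\in\mathbb R$,
$$\|x_{n+1}-U_nx_n-\lambda_n\alpha_np\|\le\alpha_n\|x_n\|.$$
Put $d_n=\rho\xi_n-x_n$. As $k\to\infty$ we have $\|d_n\|=\rho+o(1)$ and $d_n/\|d_n\|=\xi_n+o(1)$, uniformly over the indices of the $k$th trajectory. By the Cauchy–Schwarz inequality and the nonexpansiveness of $U_n$,
$$\begin{aligned}\|d_{n+1}\|+\lambda_n\alpha_n\big(\langle\xi_n,p\rangle-o(1)\big)&\le\|d_{n+1}+\lambda_n\alpha_np\|\\&\le\|d_n\|+\|U_n(\rho\xi_n)-\rho\xi_{n+1}\|+\alpha_n\|x_n\|.\end{aligned}$$
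Sum over $W_{N_k}$, use $\sum_{W_{N_k}}\alpha_n\le2\Lambda$, and let $k\to\infty$. By (4.6) and (4.7),
$$\frac{\eta(1-d)}{12\Lambda}\le M\rho.$$
This is false for small $\rho$. Hence $(x_n)$ does not converge to $P_\Omega u=0$. □

**Corollary 4.4.** *Assume* (i), (ii) *and $\alpha_n\asymp n^{-\theta}$, where $0<\theta\le1$. Let $\gamma\ge1$ and $0<a\le b$. Put $a_n=a$ if $n=\lfloor j^\gamma\rfloor$ for some integer $j\ge1$, and $a_n=0$ otherwise.*

(a) *If $2\le\dim H<\infty$, then $(a_n)$ is admissible if and only if $1-1/\gamma<\theta$.*

(b) *If $\dim H=\infty$, then $(a_n)$ is admissible if and only if $1-1/\gamma\le\theta/2$.*

*Proof.* Put $g=1-1/\gamma$ and call $n$ marked if $a_n=a$. We have $|W_N|\asymp N^\theta$. There are $c_1,c_2>0$ such that each interval $I\subseteq W_N$ contains between $c_1|I|N^{-g}-1$ and $c_2|I|N^{-g}+1$ marked integers. Hence, for $E\subseteq W_N$,
$$\sum_{n\in E}a_n^2\ge a^2\big(c_1|E|N^{-g}-\nu(E)\big).$$
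This gives (H) when $g\le\theta/2$. Applied to $E=I_k\cap W_{\min I_k}$, it gives (F) when $g<\theta$.

Conversely, the unmarked part of $W_N$ consists of $O(N^{\theta-g}+1)$ intervals. If $g>\theta/2$, these unmarked sets violate (H). If $g\ge\theta$, their longest intervals violate (F). □

**Remark 4.5.** Take $\alpha_n=1/(n+2)$ and $\gamma=3$. Theorems 3.2 and 4.3 give a single sequence of steps for which (1.2) converges to $P_\Omega u$ for every finite-dimensional problem with $2\kappa>b$, but fails to do so for a problem in $\ell^2$. By (3.4) and Lemma 2.3, even weak convergence to $P_\Omega u$ fails there.

**Remark 4.6.** Under (R), condition (1.3) implies (H) for $(r_n)$, because $\varepsilon\sum_{E_k}r_n^2\ge\sum_{E_k}\alpha_n-o(1)$ for every $\varepsilon>0$. The converse fails. For $\alpha_n=1/(n+2)$, Theorem 3.5 allows $r_n=a$ at the squares and $r_n=2^{-n}a$ elsewhere, so that $\alpha_n/r_n^2\to\infty$ along a set of density one.

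**Remark 4.7.** Condition (R) is not needed in [5, 8] or in Theorem 4.1, but we use it in both directions of Theorem 4.3. That theorem characterizes lower bounds: its counterexample uses some steps $r_n\ge a_n$, and we do not claim that the particular choice $r_n=a_n$ must fail.
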